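# Existence of sampled Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for the sample average approximation of two-stage games commonly assume that the sampled games have equilibria. This paper asks how likely that is. We consider games whose costs are piecewise smooth in the strategies and in one bounded random parameter, and whose expected-value version has a unique, interior, regular equilibrium. When there is a single kink surface, concave for some player, and under stated nondegeneracy conditions, the probability that the sampled game has a pure equilibrium converges to an explicit ratio of determinants, capped at one. The same number governs every finite scenario approximation, after averaging over a cost parameter. For any number of kink surfaces, the least Nikaido–Isoda gap with $\ell$ samples is $O(\ell^{-2})$ in probability, and an explicit matrix inequality makes this order sharp. The inequality always holds in a single-market Cournot capacity game with linear costs and linear or isoelastic prices, provided that some firm switches operating regime and the switches are generic. In that game, almost surely, infinitely many of the sampled games have no pure equilibrium.

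**Keywords** Nash equilibrium · Sample average approximation · Convex envelope · Nikaido–Isoda function · Capacity expansion under uncertainty

## 1 Introduction

A sampled optimization problem with a continuous objective and a compact feasible set always has a solution. A sampled game need not have one. In a two-stage game, changes in the second-stage active set put kinks into the first-stage costs, and these kinks can destroy convexity. Integrating against a density smooths them out, whereas averaging over a sample does not.

Gürkan and Pang [7, Theorem 6 and Corollary 4] proved that equilibria of a sampled Cournot capacity game accumulate only at equilibria of the true game. They assumed that every sampled game has an equilibrium, and pointed out that this is a nontrivial assumption. Later work treats a multiple-leader model with enough concavity to ensure existence [2], stationary points and convergence rates [13], and two-stage generalized equations, with existence obtained from monotonicity [1]. For capacity games, existence results with symmetric firms are given in [4,6]. Murphy and Smeers [10] showed that a capacity game with a base-load firm, a peak-load firm and finitely many demand levels may have no equilibrium; related examples appear in [5]. These results do not say whether nonexistence disappears when a well-behaved continuous distribution is approximated by more and more scenarios. For a single optimizer, Wang, Díaz and Jiang [12] recently showed that sampled kinks can create spurious local minima with nonvanishing probability. In a game, kinks can remove the solution altogether.

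The contributions of this paper are the following; all of them concern games satisfying conditions (A1)–(A3) of Sect. 2. First, for one nondegenerate kink surface, we show that the probability of existence converges to

$$\kappa=\min\left\{1,\ \frac{\det A}{\det H}\,\min_{\nu}\frac{\det H_{\nu\nu}}{\det A_{\nu\nu}}\right\}.\tag{1}$$

Here $H$ is the Jacobian of the expected marginal costs, $A$ is the expectation of the Jacobian of the marginal costs, and $\nu$ indexes the players' diagonal blocks (Theorem 1). Second, no other way of choosing finitely many scenarios does better on average over the cost parameters (Theorem 2). Third, for any number of kink surfaces, sampled games have approximate equilibria with error of order $\ell^{-2}$, far below the order $\ell^{-1/2}$ given by uniform convergence of the costs. Under a matrix inequality, no smaller order is possible (Theorems 3 and 4). Finally, we verify this inequality for capacity games with linear costs and generic regime switches (Theorem 5). In an explicit linear duopoly with concave expected profits and a unique equilibrium, the probability of existence tends to $1/2$. We also give instances of the isoelastic model of [7] in which the existence assumption made there holds with probability zero.

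One ingredient, which measures the contact set of a convex envelope through the increment of its slope, is classical. Convex envelopes of empirical processes are also used in the study of sticky particles; see Vysotsky [11].

## 2 Sampled games with kinks

Player $\nu=1,\dots,N$ chooses $x^\nu$ in a compact convex set $X^\nu\subset\mathbb R^{n_\nu}$. Let $X=\prod_\nu X^\nu\subset\mathbb R^n$. The random parameter $\omega$ has distribution function $F$, with a positive Lipschitz density $f$ on $\Omega=[\omega_-,\omega_+]$. The costs $\theta_\nu(x,\omega)$ are continuous on $X\times\Omega$.

For a distribution function $G$ on $\Omega$, let $\Gamma(G)$ be the game with costs $\theta_\nu^G(x)=\int\theta_\nu(x,\omega)\,dG(\omega)$. The true game is $\Gamma(F)$. The sampled game is $\Gamma(F_\ell)$, where $F_\ell$ is the empirical distribution function of the first $\ell$ terms of an i.i.d. sequence $\omega^1,\omega^2,\dots$ with law $F$. Equilibrium always means pure Nash equilibrium. The least Nikaido–Isoda gap of the sampled game,

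$$e_\ell=\min_{x\in X}\sum_{\nu=1}^N\Big[\theta_\nu^{F_\ell}(x)-\min_{y^\nu\in X^\nu}\theta_\nu^{F_\ell}(y^\nu,x^{-\nu})\Big],$$

is zero exactly when that game has an equilibrium. We make three standing assumptions.

**(A1)** $\Gamma(F)$ has exactly one equilibrium $x^*$. It is interior to $X$, and each player's best response at $x^*$ is unique.

**(A2)** Near $x^*$ there are $C^2$ functions $t_1,\dots,t_m$ whose values $t_j^*=t_j(x^*)$ satisfy $\omega_-<t_1^*<\dots<t_m^*<\omega_+$. With $t_0=\omega_-$ and $t_{m+1}=\omega_+$, for $x$ near $x^*$ we have

$$\theta_\nu(x,\omega)=\theta_{\nu j}(x,\omega)\qquad\text{when } t_j(x)\le\omega\le t_{j+1}(x),$$

where $\theta_{\nu j}$ is $C^3$ on a neighborhood of $\{x^*\}\times[t_j^*,t_{j+1}^*]$.

Let $\xi(x,\omega)=(\nabla_{x^\nu}\theta_\nu(x,\omega))_{\nu=1}^N$, computed from the left piece when $\omega=t_j(x)$. Its jumps are $w_j(x)=\xi(x,t_j(x))-\xi(x,t_j(x)+)$. Differentiating the identity $\theta_{\nu,j-1}(x,t_j(x))=\theta_{\nu j}(x,t_j(x))$ gives

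$$w_j^\nu(x)=\zeta_{j\nu}(x)\nabla_{x^\nu}t_j(x),\qquad \zeta_{j\nu}(x)=\partial_\omega(\theta_{\nu j}-\theta_{\nu,j-1})(x,t_j(x)).$$

The $j$th kink is concave for player $\nu$ if $\zeta_{j\nu}<0$ and $\nabla_{x^\nu}t_j\ne0$. When the argument of $w_j$ or $\zeta_{j\nu}$ is omitted, it is $x^*$. Put

$$\tau_j=\nabla t_j(x^*),\qquad A=\mathbb E\,\nabla_x\xi(x^*,\omega),\qquad H=A+\sum_j f(t_j^*)\,w_j\tau_j^{\mathrm T}.$$

The diagonal blocks $A_{\nu\nu}$ and $H_{\nu\nu}$ are symmetric.

**(A3)** $H$ is nonsingular and every $H_{\nu\nu}$ is positive definite.

We use the following *localization* property, which follows from (A1) and compactness. If a sequence of games has costs converging uniformly to those of $\Gamma(F)$, then points whose gaps tend to zero converge to $x^*$. Moreover, best responses at points tending to $x^*$ converge to the corresponding components of $x^*$. This applies to $\Gamma(G)$ as $\|G-F\|\to0$, where $\|\cdot\|$ is the supremum norm.

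Write $g^G(x)=\int\xi(x,\omega)\,dG(\omega)$ and $g=g^F$. A *deviation of player $\nu$* is a vector $h\in\mathbb R^n$ that vanishes outside block $\nu$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 1** *The following statements hold on a small ball about $x^*$, for every $G$, with $\Delta=G-F$.*

(a) *For a deviation $h$ of player $\nu$, $\ \theta^G_\nu(x+h)-\theta^G_\nu(x)=\int_0^1h^{\mathrm T}g^G(x+\lambda h)\,d\lambda$.*

(b) *We have $g^G(x)=R^G(x)+\sum_jw_j(x)G(t_j(x))$, where $R^G-R^F$ has supremum norm and Lipschitz constant at most $C\|\Delta\|$. The map $R^F$ is $C^1$, and $\nabla R^F(x^*)+\sum_jF(t_j^*)\nabla w_j(x^*)=A$.*

(c) *The map $g$ is $C^1$, with $g(x^*)=0$ and $\nabla g(x^*)=H$, and*

$$g^G(x')-g^G(x)=g(x')-g(x)+\sum_jw_j(x)\big[\Delta(t_j(x'))-\Delta(t_j(x))\big]+O(\|\Delta\|\,|x'-x|).\tag{2}$$

*Proof* For fixed $\omega$, the function $\lambda\mapsto\theta_\nu(x+\lambda h,\omega)$ is Lipschitz. At almost every $\lambda$ with $t_j(x+\lambda h)=\omega$ we have $h^{\mathrm T}\nabla t_j=0$, so the two adjacent pieces have the same derivative. Hence the derivative is $h^{\mathrm T}\xi$ almost everywhere, and (a) follows.

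The function $\bar\xi(x,\omega)=\xi(x,\omega)-\sum_jw_j(x)\mathbf 1\{\omega\le t_j(x)\}$ is continuous and piecewise $C^2$. Let $R^G=\int\bar\xi\,dG$. Integration by parts gives

$$R^G(x)-R^F(x)=-\int_\Omega\partial_\omega\bar\xi(x,\omega)\Delta(\omega)\,d\omega.$$

The difference $\partial_\omega\bar\xi(x',\omega)-\partial_\omega\bar\xi(x,\omega)$ is $O(|x'-x|)$, except on a set of length $O(|x'-x|)$ where it is bounded. This gives the bounds in (b). Differentiating $R^F$ under the integral sign gives the rest of (b). Part (c) follows from (b) and (A1). □

For $\varepsilon\in(0,1)$, let $\Delta_\ell=F_\ell-F$ and define the local discrepancy

$$L_\ell(a)=\sup_{u\in\Omega}\big\{\ell|\Delta_\ell(u)-\Delta_\ell(a)|-\varepsilon\ell|u-a|\big\}.$$

**Lemma 2** *With constants depending on $\varepsilon$, we have $\mathbb P(L_\ell(a)\ge\lambda)\le Ce^{-c\lambda}$ for all $\ell$, $a$ and $\lambda\geq 0$. Almost surely, $\sup_aL_\ell(a)=O(\log\ell)$.*

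*Proof* By Bernstein's inequality, for each integer $i\ge1$,

$$\mathbb P\big(\ell|\Delta_\ell(a\pm i/\ell)-\Delta_\ell(a)|>\lambda/2+\varepsilon i\big)\le2e^{-c(\lambda+i)}.$$

Sum over $i$. Monotonicity of $F_\ell$ extends the bound to intermediate points at an additive cost of at most $1+\max f$. This proves the first assertion. If $|a-a'|\le1/\ell$, then $L_\ell(a)\le2L_\ell(a')+2$. A union bound over a grid and the Borel–Cantelli lemma give the second assertion. □

## 3 The probability of existence: the convex envelope approach

In this section there is one kink surface, and we drop the index $j$. We assume the following.

**(A4)** $m=1$, the kink is concave for at least one player, every $A_{\nu\nu}$ is positive definite, and $\det A\cdot\det H>0$.

Put $f^*=f(t^*)$ and

$$\sigma=-\tau^{\mathrm T}A^{-1}w,\qquad\rho_\nu=-\zeta_\nu(\tau^\nu)^{\mathrm T}A_{\nu\nu}^{-1}\tau^\nu,\qquad\rho=\max_\nu\rho_\nu>0.$$

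The determinant formula for rank-one updates gives

$$\frac{\det H}{\det A}=1-\sigma f^*>0,\qquad\frac{\det H_{\nu\nu}}{\det A_{\nu\nu}}=1-\rho_\nu f^*>0.$$

Thus (1) reads $\kappa=\min\{1,(1-\rho f^*)/(1-\sigma f^*)\}$.

We first prove a deterministic result for one-parameter families of games. A *perturbation* is a family of continuous functions $\beta_\nu(x,\omega,s)$, defined for small $|s|$, that vanish at $s=0$ and are $C^2$ for $x$ near $x^*$. Let $\Gamma_s(G)$ be the game obtained by replacing $\theta_\nu$ with $\theta_\nu+\beta_\nu$. The perturbation is *transversal* if

$$\tau^{\mathrm T}A^{-1}d\neq0,\qquad\text{where } d=\big(\mathbb E\,\partial_s\nabla_{x^\nu}\beta_\nu(x^*,\omega,0)\big)_{\nu=1}^N .$$

We write $|B|$ for the Lebesgue measure of a set $B\subset\mathbb R$.

**Proposition 1** *Assume* (A1)–(A4) *and fix a transversal perturbation. Let $G_\ell$ be finitely supported with $\|G_\ell-F\|\to0$. Let $s_\ell\to0$ be positive numbers such that the oscillation of $G_\ell-F$ over intervals of length $s_\ell$ is uniformly $o(s_\ell)$. Then*

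$$\frac1{2s_\ell}\,\big|\{s\in[-s_\ell,s_\ell]:\Gamma_s(G_\ell)\text{ has an equilibrium}\}\big|\to\kappa .$$

*Proof* Rescale $s$ so that $\tau^{\mathrm T}A^{-1}d=-1$, and write $G$ for $G_\ell$. The hypothesis gives, uniformly in $a$ and $a'$,

$$G(a')-G(a)=F(a')-F(a)+o(s_\ell+|a'-a|).\tag{3}$$

*Step 1: stationary points.* The vector of marginal costs in $\Gamma_s(G)$ is $\Phi(x,G(t(x)),s)$, where

$$\Phi(x,\varphi,s)=R^G(x)+w(x)\varphi+\Big(\int\nabla_{x^\nu}\beta_\nu\,dG\Big)_{\nu=1}^N .$$

We have $\Phi(x^*,F(t^*),0)\to0$. By Lemma 1(b), $\Phi$ differs from the linear map $Ax+w\varphi+ds$ by a map whose Lipschitz constant is arbitrarily small near $(x^*,F(t^*),0)$ when $\ell$ is large. The matrix $\begin{pmatrix}A&d\\ \tau^{\mathrm T}&0\end{pmatrix}$ is nonsingular.

The contraction principle therefore gives a small closed interval $J$ about $t^*$ with the following property. For large $\ell$ and every $a\in J$, the system

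$$\Phi(x,G(a),s)=0,\qquad t(x)=a$$

has exactly one solution $(x(a),s(a))$ in a fixed neighborhood of $(x^*,0)$. This solution tends to $(x^*,0)$ as $\ell\to\infty$ and $a\to t^*$. Subtracting two such systems and multiplying by $\tau^{\mathrm T}A^{-1}$ gives

$$s(a')-s(a)=(a'-a)-\sigma\big(G(a')-G(a)\big)+o\big(|a'-a|+|G(a')-G(a)|\big)\tag{4}$$

as $\ell\to\infty$ and $a,a'\to t^*$. On all of $J$, the $o(\cdot)$ term has a coefficient that we can make small by shrinking $J$.

By (3) and (4), $s(\cdot)$ changes sign on $J$ and its jumps are $o(s_\ell)$. Hence there are points $a_\ell\to t^*$ with $s(a_\ell)=o(s_\ell)$. By (3) and (4) again, the set

$$Z_\ell=\{a\in J:|s(a)|\le s_\ell\}$$

lies between two intervals centered at $a_\ell$, both of length $(2+o(1))s_\ell/(1-\sigma f^*)$.

*Step 2: a contact set.* Fix $\alpha>0$ with $\alpha f^*<1$, and shrink $J$ so that $\alpha\max_Jf<1$. Define

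$$\Psi(a,a')=\int_a^{a'}(G(u)-G(a))\,du\ge0,$$

$$T_\alpha=\{a\in\operatorname{int}J:\ \alpha\Psi(a,a')\le\tfrac12(a'-a)^2\ \text{ for all }a'\in J\}.$$

This is the set of interior points at which $\psi(a)=a^2/2-\alpha\int_{t^*}^aG$ touches its convex envelope on $J$. It contains no atom of $G$.

The function $\psi$ is a minimum of finitely many parabolas, each with second derivative one. Its envelope is therefore $C^1$ in the interior of $J$, and consists of finitely many parabolic arcs and line segments. The second derivative of the envelope is almost everywhere the indicator of $T_\alpha$. Thus, for $a<a'$ in $T_\alpha$,

$$|T_\alpha\cap[a,a']|=\psi'(a')-\psi'(a)=(a'-a)-\alpha\big(G(a')-G(a)\big).\tag{5}$$

Since $\psi$ converges uniformly to a strictly convex function, the lengths of the line segments tend to zero. Those near $t^*$ consequently have both ends in $T_\alpha$. Applying (5) and (3) to such a segment shows that its length is $o(s_\ell)$. Now (5), (3) and Step 1 give

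$$\frac{|T_\alpha\cap Z_\ell|}{2s_\ell}\to\frac{1-\alpha f^*}{1-\sigma f^*}.\tag{6}$$

*Step 3: deviations.* Let $a\in Z_\ell$, $x=x(a)$ and $s=s(a)$. Let $h\to0$ be a deviation of player $\nu$, and put $a'=t(x+h)$. The vector of marginal costs at $x+\lambda h$ is

$$\lambda Ah+o(|h|)+w(x+\lambda h)\big[G(t(x+\lambda h))-G(a)\big].$$

The inner product of the last term with $h$ equals $\zeta_\nu(x+\lambda h)\,\frac{d}{d\lambda}\Psi(a,t(x+\lambda h))$ almost everywhere. Also $\Psi(a,t(x+\lambda h))=o(|h|)$, and $\zeta_\nu(\cdot)$ is Lipschitz. By Lemma 1(a) and integration by parts, the deviation changes the player's cost by

$$\tfrac12h^{\mathrm T}Ah+(\zeta_\nu+o(1))\Psi(a,a')+o(|h|^2).\tag{7}$$

We draw two conclusions, valid for large $\ell$.

(i) *If $\alpha>\rho$ and $a\in T_\alpha\cap Z_\ell$, then $x(a)$ is an equilibrium of $\Gamma_{s(a)}(G)$.*

Here $\Psi(a,a')\le(\tau^{\mathrm T}h)^2/(2\alpha)+o(|h|^2)$. The Cauchy–Schwarz inequality gives $-\zeta_\nu(\tau^{\mathrm T}h)^2\le\rho\,h^{\mathrm T}Ah$. So (7) is at least

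$$\tfrac12(1-\rho/\alpha)h^{\mathrm T}Ah+o(|h|^2)\ge0.$$

By localization, only deviations tending to zero need be considered.

(ii) *If $\alpha<\rho$, $|s|\le s_\ell$ and $x$ is an equilibrium of $\Gamma_s(G)$, then $s=s(a)$ for some $a\in T_\alpha\cap Z_\ell$.*

By localization, $x\to x^*$. Put $a=t(x)$ and choose $\nu$ with $\rho_\nu=\rho$. If $a$ were an atom of $G$, this player's cost would have a concave kink at the interior point $x^\nu$, which could not then be a minimizer. So all costs are differentiable at $x$. It follows that $(x,s)=(x(a),s(a))$ and $a\in Z_\ell$.

Suppose that $a\notin T_\alpha$. Then $\alpha\Psi(a,a')>(a'-a)^2/2$ for some $a'\in J$, and (3) forces $a'-a\to0$. Choose a small deviation $h$, with $h^\nu$ parallel to $A_{\nu\nu}^{-1}\tau^\nu$, such that $t(x+h)=a'$. Then (7) equals

$$|\zeta_\nu|\left[(1+o(1))\frac{(a'-a)^2}{2\rho}-(1+o(1))\Psi(a,a')\right]<0,$$

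which is a contradiction.

*Step 4: counting.* Near $t^*$ and between consecutive atoms, (4) shows that $s(\cdot)$ changes lengths by a factor $1+o(1)$. By (ii) and (6), the upper limit of the fraction in the proposition is at most $(1-\alpha f^*)/(1-\sigma f^*)$ for every $\alpha\in(0,\rho)$. It is also at most one, so it is at most $\kappa$.

For the lower limit, take $\max\{\rho,\sigma\}<\alpha<1/f^*$. If $a<a'$ belong to $T_\alpha\cap Z_\ell$, then (5) gives $0\le G(a')-G(a)\le(a'-a)/\alpha$. Hence (4) gives

$$s(a')-s(a)\ge\big(1-\sigma^+/\alpha-o(1)\big)(a'-a)>0.$$

So $s(\cdot)$ is injective on $T_\alpha\cap Z_\ell$. By (i) and (6), the lower limit is at least $(1-\alpha f^*)/(1-\sigma f^*)$. Letting $\alpha\downarrow\max\{\rho,\sigma\}$ finishes the proof. □

Proposition 1 averages over a parameter. For i.i.d. sampling the average can be removed, because a small displacement of the scenarios hardly changes their joint law.

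**Theorem 1** *Assume* (A1)–(A4). *Suppose that $\omega\mapsto\tau^{\mathrm T}A^{-1}\xi(x^*,\omega)$ is nonconstant on at least one of the intervals $(\omega_-,t^*)$ and $(t^*,\omega_+)$. Then*

$$\lim_{\ell\to\infty}\mathbb P\big(\Gamma(F_\ell)\text{ has an equilibrium}\big)=\kappa .$$

*Proof* Choose a smooth function $v$, compactly supported in one of the two intervals, with $\mathbb E[v(\omega)\,\tau^{\mathrm T}A^{-1}\partial_\omega\xi(x^*,\omega)]\ne0$. Then

$$\beta_\nu(x,\omega,s)=\theta_\nu(x,\omega+sv(\omega))-\theta_\nu(x,\omega)$$

is a transversal perturbation. The game $\Gamma_s(F_\ell)$ is the sampled game for the observations $\omega^i+sv(\omega^i)$. Let $P_\ell(s)$ be the probability that it has an equilibrium.

Take $s_\ell=\ell^{-2/3}$. By Lemma 2, applied to a sequence of values $\varepsilon\downarrow 0$, the hypotheses of Proposition 1 hold almost surely. Fubini's theorem and bounded convergence give

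$$\frac1{2s_\ell}\int_{-s_\ell}^{s_\ell}P_\ell(s)\,ds\to\kappa .$$

Since $f$ is positive and Lipschitz, $\omega+sv(\omega)$ has density $f\cdot(1+O(s))$. The $\chi^2$-divergence between the displaced and the original samples is therefore at most $(1+Cs^2)^\ell-1$. This tends to zero uniformly for $|s|\le s_\ell$. Hence $P_\ell(s)-P_\ell(0)\to0$ uniformly on that interval. □

One might hope to avoid nonexistence by using quantile grids, quadrature nodes or optimal quantizers in place of random samples. The next theorem shows that the choice of scenarios makes no difference on average.

**Theorem 2** *Assume* (A1)–(A4). *Fix $d\in\mathbb R^n$ with $\tau^{\mathrm T}A^{-1}d\ne0$, and let $\beta_\nu=s(d^\nu)^{\mathrm T}x^\nu$. There is $s_0>0$ such that $\Gamma_s(F)$ satisfies* (A1)–(A4) *for $|s|\le s_0$, with a continuous value $\kappa(s)$ of* (1), *and such that the following holds.*

*Let $G_\ell$ be any finitely supported distributions converging weakly to $F$. Let $S_\ell$ be the set of $s$ for which $\Gamma_s(G_\ell)$ has an equilibrium. Then*

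$$|B\cap S_\ell|\to\int_B\kappa(s)\,ds\qquad\text{for every measurable }B\subset[-s_0,s_0].$$

*In particular, for almost every $s\in[-s_0,s_0]$ with $\kappa(s)<1$, infinitely many of the games $\Gamma_s(G_\ell)$ have no equilibrium.*

*Proof* For small $s$, the equation $g(x)+sd=0$ has a unique solution near $x^*$, which depends continuously on $s$. Each true cost is strictly convex in the player's own variable near $x^*$. Localization then shows that this solution satisfies (A1) for $\Gamma_s(F)$. The remaining assumptions, and transversality, persist by continuity.

Since $F$ is continuous, $\|G_\ell-F\|\to0$. Suppose that the indicators of $S_\ell$ converge weak-$*$ to $\phi$ in $L^\infty[-s_0,s_0]$ along a subsequence. Let $s$ be an interior Lebesgue point of $\phi$. Choose radii $s_\ell\to0$ so slowly that $\|G_\ell-F\|=o(s_\ell)$ and that the average of $\mathbf 1_{S_\ell}-\phi$ over $[s-s_\ell,s+s_\ell]$ tends to zero. Proposition 1, centered at $s$, gives $\phi(s)=\kappa(s)$. Weak-$*$ compactness now proves the limit.

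Finally, let $B$ consist of those $s$ with $\kappa(s)<1$ that belong to $S_\ell$ for all $\ell\ge k$. Then $|B|=\int_B\kappa$, so $|B|=0$. Take the union over $k$. □

*Remark 1* If the players minimize a common cost and $A$ is positive definite, then $\sigma=-\zeta\,\tau^{\mathrm T}A^{-1}\tau\ge\rho$. Thus $\kappa=1$, as it must be for an optimization problem. □

## 4 Inexact equilibria: the Nikaido–Isoda approach

We now allow any number of kink surfaces and determine the size of $e_\ell$. Let

$$D_\ell(x)=\sum_{i\le\ell}\xi(x,\omega^i),\qquad\Lambda_\ell(x)=\max_jL_\ell(t_j(x)).$$

**Definition** A point $x^0$ is an *$(\varepsilon,M)$-anchor* of the sample if

$$\|\Delta_\ell\|\le\ell^{-1/3},\qquad|x^0-x^*|\le\ell^{-1/3},\qquad|D_\ell(x^0)|\le M,\qquad\Lambda_\ell(x^0)\le M.$$

By (2), for each $\varepsilon$ there is $\delta>0$ such that, for large $\ell$, every anchor satisfies

$$|D_\ell(x)-\ell H(x-x^0)|\le C\big(M+\varepsilon\ell|x-x^0|\big)\qquad\text{for }|x-x^*|\le\delta.\tag{8}$$

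The constant $C$ does not depend on $\varepsilon$ or $M$.

Lemma 2 controls the discrepancy at a fixed point. The difficulty is that an approximate zero of $D_\ell$ depends on the sample. We use two standard inequalities. The first is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [9], $\mathbb P(\|\Delta_\ell\|>\lambda/\sqrt\ell)\le2e^{-2\lambda^2}$. The second is Esseen's inequality [3]: if a random vector $Y\in\mathbb R^r$ has characteristic function $\varphi$, then for each $c>0$,

$$\sup_y\mathbb P(|Y-y|\le1)\le C_{r,c}\int_{|u|\le c}|\varphi(u)|\,du.$$

**Lemma 3** *Assume* (A1)–(A3) *and fix $\varepsilon\in(0,1)$.*

(a) *Almost surely, for all large $\ell$, there is an $(\varepsilon,M_\ell)$-anchor with $M_\ell=O(\log\ell)$.*

(b) *For every $\eta>0$ there is $M$ such that, for large $\ell$, a deterministic finite set contains an $(\varepsilon,M)$-anchor with probability at least $1-\eta$.*

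*Proof* The observations are almost surely distinct. Linear interpolation gives a continuous distribution function $\tilde F$ with $\|\tilde F-F_\ell\|\le1/\ell$. The map $g^{\tilde F}$ is continuous and lies within $C\|\tilde F-F\|$ of the local diffeomorphism $g$. When $\|\tilde F-F\|$ is small, Brouwer's theorem applied to $y\mapsto y-g^{\tilde F}(g^{-1}(y))$ gives a zero $\bar x$ of $g^{\tilde F}$. By Lemma 1(b), it satisfies

$$|\bar x-x^*|\le C(\|\Delta_\ell\|+1/\ell),\qquad|D_\ell(\bar x)|\le C.$$

Lemma 2 and the DKW inequality now prove (a).

For (b), choose $B$ so that $\|\Delta_\ell\|\le B/\sqrt\ell$ with probability at least $1-\eta/2$, and consider this event. Let $V$ be the linear span of the values of $\xi(x^*,\cdot)$. Let $r=\dim V$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Both $D_\ell(x^*)$ and all the $w_j$ belong to $V$. Applying $\Pi$ to (2), with $x=x^*$ and $x'=\bar x$, gives $|\Pi g(\bar x)|\le C_B/\ell$.

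Take the integer lattice of an orthonormal basis adapted to $V\oplus V^\perp$. Consider the points $g^{-1}(z/\ell)$ for lattice vectors $z$ with $|z|\le C_B\sqrt\ell$ and $|\Pi z|\le C_B$. They form a deterministic set $\mathcal G$ with $O(\ell^{r/2})$ elements. If $C_B$ is large enough, some $x\in\mathcal G$ lies within $C/\ell$ of $\bar x$. By (2), this point satisfies

$$|D_\ell(x)|\le C(1+\Lambda_\ell(x)).$$

It remains to show that such a point is unlikely to have a large value of $\Lambda_\ell$.

The projection of $\xi(x^*,\omega)$ onto $V$ has mean zero and spans $V$, so its covariance is positive definite on $V$. The covariance of the projection of $\xi(x,\omega)$ is therefore uniformly positive definite for $x$ near $x^*$. These vectors are bounded, so their characteristic functions have modulus at most $e^{-c|u|^2}$ on a fixed ball about the origin. By Esseen's inequality, a sum of at least $\ell/3$ independent copies falls in a given ball of radius $C\lambda$ with probability $O(\lambda^r\ell^{-r/2})$, for $\lambda\geq1$. This bound is trivial if $r=0$.

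Fix $x\in\mathcal G$ and split the sample into two nearly equal halves. Then $\Lambda_\ell(x)$ is at most the sum of the corresponding quantities for the halves. So if $\Lambda_\ell(x)\ge\lambda$, one half has discrepancy at least $\lambda/2$. Condition on that half and apply the preceding bound to the other. With Lemma 2 this gives

$$\mathbb P\big(\lambda\le\Lambda_\ell(x)<2\lambda,\ |D_\ell(x)|\le C(1+2\lambda)\big)\le Ce^{-c\lambda}\lambda^r\ell^{-r/2}.$$

Sum over $x\in\mathcal G$ and over $\lambda=2^kM_0$, $k\ge0$. The total is less than $\eta/2$ if $M_0$ is large, uniformly in $\ell$. Thus (b) holds with $M=\max\{M_0,C(1+M_0)\}$. □

**Theorem 3** *Under* (A1)–(A3), *the sequence $\ell^2e_\ell$ is bounded in probability. Almost surely, $e_\ell=O\big((\log\ell/\ell)^2\big)$.*

*Proof* Let $x^0$ be an $(\varepsilon,M)$-anchor with $\varepsilon$ small. By localization, for large $\ell$ all best responses at $x^0$ lie in the region where (8) holds. By Lemma 1(a), (8) and (A3), a deviation $h$ within that region changes the deviating player's cost by at least

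$$\tfrac12h^{\mathrm T}Hh-C\big(M|h|/\ell+\varepsilon|h|^2\big)\ge-C'M^2/\ell^2.$$

Hence $e_\ell\le NC'M^2/\ell^2$, and Lemma 3 gives both assertions. □

The order $\ell^{-2}$ is sharp under the following condition.

**(A5)** For some kink $j$ and some player $\nu$, we have $\hat\rho>\max\{0,\hat\sigma\}$, where

$$\hat\rho=-(\tau_j^\nu)^{\mathrm T}H_{\nu\nu}^{-1}w_j^\nu,\qquad\hat\sigma=-\tau_j^{\mathrm T}H^{-1}w_j .$$

Under (A4), the Sherman–Morrison formula gives $\hat\sigma=\sigma/(1-\sigma f^*)$ and $\hat\rho=\rho_\nu/(1-\rho_\nu f^*)$. In that case (A5) is equivalent to $\kappa<1$.

**Theorem 4** *Assume* (A1)–(A3) *and* (A5). *Then*

$$\liminf_{\ell\to\infty}\mathbb P(\ell^2e_\ell>\lambda)>0\qquad\text{for every }\lambda>0.$$

*Almost surely, $\limsup_\ell\ell^2e_\ell=\infty$. In particular, infinitely many of the sampled games have no equilibrium.*

*Proof* We construct a model game with no equilibrium, and then show that a cluster of $K$ observations reproduces it with probability bounded away from zero. Fix $j$ and $\nu$ as in (A5), and drop the index $j$ from $\tau_j$, $w_j$ and $\zeta_{j\mu}$.

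*Step 1: the model game.* Put

$$y=\xi(x^*,t_j^*+),\qquad u_0=-H^{-1}y,\qquad u_1=u_0-H^{-1}w,\qquad z=\tau^{\mathrm T}u_0+\hat\sigma/2.$$

On $\mathbb R^n$, give player $\mu$ the cost $q_\mu(u)+\zeta_\mu(\tau^{\mathrm T}u-z)^+$, where $q_\mu$ is a quadratic function with $\nabla_{u^\mu}q_\mu=(Hu+y)^\mu$.

Since $\hat\rho>0$, the kink is concave for player $\nu$. So no equilibrium lies on the hyperplane $\tau^{\mathrm T}u=z$. Off the hyperplane, the first-order conditions leave two candidates: $u_0$, if $\tau^{\mathrm T}u_0<z$, and $u_1$, if $\tau^{\mathrm T}u_1>z$.

Player $\nu$'s cost is the minimum of $q_\nu$ and $q_\nu+\zeta_\nu(\tau^{\mathrm T}u-z)$. At $u_0$ let this player deviate by $-H_{\nu\nu}^{-1}w^\nu$, and at $u_1$ by $H_{\nu\nu}^{-1}w^\nu$. Evaluating the other quadratic at the new point shows that, in either case, the cost changes by at most $\zeta_\nu(\hat\rho-\hat\sigma)/2<0$. Hence the model game has no equilibrium.

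*Step 2: a cluster.* Fix $\varepsilon$. Take $M$ from Lemma 3(b) with $\eta=1/2$, and take an integer $K\ge M$. For a $K$-element set $I\subset\{1,\dots,\ell\}$, let $E_I$ be the event that both of the following hold.

- The observations outside $I$ have an $(\varepsilon,M)$-anchor in the finite set of Lemma 3(b). Let $x^I$ be the first one in a fixed ordering.
- Every $\omega^i$ with $i\in I$ lies in the interval $t_j(x^I)+[Kz,Kz+1]/\ell$.

By independence, $\mathbb P(E_I)\ge\frac12(\min f/\ell)^K$ for large $\ell$.

On $E_I$, write $x=x^I+Ku/\ell$ and multiply all costs by $\ell^2/K^2$. The vector of marginal costs in the variable $u$ is $D_\ell(x)/K$. By (8), the observations outside $I$ contribute $Hu+O(M/K+\varepsilon|u|)$. Those in $I$ contribute a bounded vector. The implied constants here and below do not depend on $\varepsilon$, $M$ or $K$.

Since $H$ is nonsingular, there is a constant $R$ such that, for all small $\varepsilon$, the following holds. Whenever $|u|\ge R$ and $|x-x^*|\le\delta/2$, some player gains at least one by a deviation of unit length in $u$. To see this, choose a largest block of $Hu$ and move in the opposite direction.

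By Step 1 and compactness, there are $R'$ and $\gamma\in(0,1]$ such that, at every $|u|\le R$, some player in the model game gains at least $2\gamma$ by a deviation of length at most $R'$.

For $|u|\le R+R'$, the observations in $I$ contribute $y+w\mathbf 1\{\tau^{\mathrm T}u>z\}+o(1)$, except on the slab $|\tau^{\mathrm T}u-z|\le2/K$. For a deviation $h$ of player $\mu$ we have $h^{\mathrm T}w=\zeta_\mu\tau^{\mathrm T}h$. The slab therefore affects the integral in Lemma 1(a) by only $O(1/K)+o(1)$. So the gains in the sampled and model games differ by $O(M/K+\varepsilon)+o(1)$.

Choose $\varepsilon$ small, which fixes $M$, and then choose $K$ large. The difference is then less than $\gamma$ for large $\ell$. Outside the ball $|x-x^*|\le\delta/2$, localization bounds the unscaled gap below by a positive constant. Thus, for large $\ell$,

$$e_\ell\ge\gamma K^2/\ell^2\qquad\text{on }E_I.\tag{9}$$

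*Step 3: summing over clusters.* Suppose that $E_I$ and $E_{I'}$ both occur. The sum of $\xi(x^{I'},\omega^i)$ over $i\notin I$ has norm at most $M+2K\sup|\xi|$. For small $\varepsilon$, (8) then gives $|x^{I'}-x^I|\le CK/\ell$.

All observations indexed by $I'$ consequently lie within $CK/\ell$ of $t_j(x^I)$. The discrepancy bound at the anchor $x^I$ shows that this window contains at most $C'K$ observations. Hence at most $2^{C'K}$ of the events $E_{I'}$ can occur together, and

$$\mathbb P\Big(\bigcup_IE_I\Big)\ge2^{-C'K}\binom\ell K\,\frac12\Big(\frac{\min f}{\ell}\Big)^K\ \longrightarrow\ \frac{2^{-C'K}(\min f)^K}{2\,K!}>0.$$

Since $K$ can be arbitrarily large, (9) proves the first assertion.

The event $\{\limsup_\ell\ell^2e_\ell\ge\lambda\}$ therefore has positive probability. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage zero-one law [8]. □

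Theorems 3 and 4 together identify the tolerance needed in the sampled game.

**Corollary 1** *Assume* (A1)–(A3) *and* (A5), *and let $\varepsilon_\ell\ge0$. The probability that $\Gamma(F_\ell)$ has a point with gap at most $\varepsilon_\ell$ tends to one if and only if $\ell^2\varepsilon_\ell\to\infty$.* □

## 5 Application to capacity expansion

We consider a single-market version of the model in [7, Sect. 5]. Each of $N\ge2$ firms buys a capacity $x_\nu$ in a compact interval $X^\nu\subset[0,\infty)$, at unit cost $k_\nu>0$. After observing $\omega$, the firms play a Cournot game with outputs $0\le q_\nu\le x_\nu$ and unit production costs $c_\nu\ge0$. With total output $Q$, the price is

$$p=\omega-Q\quad\text{(linear case)}\qquad\text{or}\qquad p=\omega Q^{-1/b}\quad\text{(power case)}.$$

In the power case we assume that $b>1$, $\omega_->0$, $c_\nu>0$ and $\min X^\nu>0$. The first-stage cost is $\theta_\nu(x,\omega)=k_\nu x_\nu-(p-c_\nu)q_\nu$, evaluated at the second-stage equilibrium.

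Put $u_\nu=(p-c_\nu)/(-\partial_Qp)$. The second-stage equilibrium conditions are $q_\nu=\min\{x_\nu,u_\nu^+\}$. In the two cases they reduce, respectively, to

$$p+\sum_\nu\min\{x_\nu,(p-c_\nu)^+\}=\omega,\qquad\qquad\sum_\nu\min\{x_\nu/Q,\ b(1-c_\nu/p)^+\}=1.\tag{10}$$

The first left side is strictly increasing in $p$. The second, with $p=\omega Q^{-1/b}$, is strictly decreasing in $Q$ where it is positive. So the second-stage equilibrium is unique and continuous in $(x,\omega)$.

Call $\omega$ a *switching point* of firm $\nu$ if $u_\nu(x^*,\omega)\in\{0,x_\nu^*\}$. At such a point the firm starts to produce or reaches its capacity.

**(S)** There is at least one switching point in $\Omega$. None is an endpoint of $\Omega$, and no two firms share one. In the power case, no firm holds exactly the fraction $b/(b+1)$ of the total capacity at $x^*$.

**Theorem 5** *Suppose that the capacity game satisfies* (A1) *and* (S). *Then* (A2) *holds. If* (A3) *also holds, the following statements are valid.*

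(a) *Condition* (A5) *holds. Hence the probability that the sampled game has no equilibrium has a positive lower limit, almost surely infinitely many sampled games have no equilibrium, and Corollary 1 applies.*

(b) *Suppose that there is only one switching point, and label the switching firm $N$. Then the probability that the sampled game has an equilibrium converges to*

$$\kappa=\min_{\nu<N}\frac{H_{\nu\nu}}{A_{\nu\nu}}\in(0,1).$$

*Theorem 2 applies with $s$ a perturbation of $k_N$.*

*Proof* Fix the sets of firms that are idle, interior and at capacity. Then (10) is a smooth equation with a nondegenerate solution. We claim that $\partial_\omega u_\nu>0$ at every switching point of firm $\nu$, in both adjacent regimes. In the linear case this holds because $\partial_\omega p>0$.

In the power case, let $Y_0$ be the total output of the firms at capacity, and let $\mathcal I$ be the set of interior firms. Differentiation gives

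$$\frac{Y_0}{Q^2}\,\partial_\omega Q=\frac{b\sum_{\mu\in\mathcal I}c_\mu}{p^2}\,\partial_\omega p,\qquad\frac{\partial_\omega p}p+\frac{\partial_\omega Q}{bQ}=\frac1\omega .$$

Thus $\partial_\omega p$ and $\partial_\omega Q$ are nonnegative and not both zero, and $\partial_\omega p>0$ if $Y_0>0$. Since $u_\nu=bQ(1-c_\nu/p)$, the claim follows unless $u_\nu=0$ and $Y_0=0$. In that case, (10) shows that the price is the same at all smaller values of $\omega$. Then $\omega_-$ is a switching point, contrary to (S).

Each firm therefore crosses each of its two switching levels at most once, and does so upwards. The implicit function theorem gives (A2).

Since $k_\nu>0$ and $g(x^*)=0$, every firm is at capacity with positive probability. So all firms are at capacity above the last switching point $t_m^*$. At that point some firm, which we label $N$, reaches its capacity. Put $Y=\sum_\nu x_\nu$. In the linear case,

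$$t_m(x)=Y+x_N+c_N,\qquad\xi^N(x,\omega)=k_N-(\omega-t_m(x))^+.$$

In the power case,

$$t_m(x)=\frac{c_NY^{1/b}}{1-x_N/(bY)},\qquad\xi^N(x,\omega)=k_N-c_N\Big(\frac{\omega}{t_m(x)}-1\Big)^+.$$

In both cases $w_m^N=0$, and $g^N(x)$ is a function of $t_m(x)$ with a positive derivative $\gamma$ at $t_m^*$. Row $N$ of $H$ is therefore $\gamma\tau_m^{\mathrm T}$. Hence $\tau_m^{\mathrm T}H^{-1}w_m=w_m^N/\gamma=0$, that is, $\hat\sigma=0$.

Let $\nu<N$. Just below $t_m(x)$, firm $N$'s output solves $t_m(x_{-N},q_N)=\omega$. At the threshold, $\partial Q/\partial x_\nu$ thus equals $1-\tau_m^\nu/\tau_m^N$ from below and $1$ from above. Since $\xi^\nu=k_\nu-(p-c_\nu)-x_\nu\,\partial_Qp\,\partial Q/\partial x_\nu$, we obtain

$$w_m^\nu=x_\nu^*\,\partial_Qp\ \frac{\tau_m^\nu}{\tau_m^N}.\tag{11}$$

In the linear case, $\tau_m^\nu=1$ and $\tau_m^N=2$. In the power case, with $\vartheta=x_N/Y$,

$$\tau_m^\nu=t_m\,\frac{b-(b+1)\vartheta}{bY(b-\vartheta)},\qquad\tau_m^N=t_m\,\frac{2b-(b+1)\vartheta}{bY(b-\vartheta)}.\tag{12}$$

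In both cases $\tau_m^N>0$ and, by (S), $\tau_m^\nu\ne0$. So $w_m^\nu\tau_m^\nu<0$, which gives $\hat\rho>0=\hat\sigma$. Theorem 4 now proves (a).

If $m=1$, then $\det A=(1+f^*\hat\sigma)\det H=\det H$. Also $A_{NN}=H_{NN}$, and $A_{\nu\nu}>H_{\nu\nu}>0$ for $\nu<N$. Hence (A4) holds and (1) takes the stated form. Row $N$ of $A$ is $\gamma\tau^{\mathrm T}$, so $\tau^{\mathrm T}A^{-1}d=d^N/\gamma$ for every $d$. Since $\xi^N(x^*,\cdot)$ is strictly decreasing above $t^*$, Theorems 1 and 2 apply. □

### 5.1 Linear price functions

In the linear case of Theorem 5(b), for $\nu<N$, the second derivative of $\theta_\nu$ in $x_\nu$ is $1$ below the threshold and $2$ above it. Together with (11), this gives

$$\kappa=1-\frac{f(t^*)\,\max_{\nu<N}x_\nu^*}{2\,(2-F(t^*))}.\tag{13}$$

*Example 1* Let $N=2$, $c_1=c_2=0$ and $X^1=X^2=[0,7]$. Let $\omega$ be uniform on $[6,7]$. Denote the smaller capacity by $y$ and the larger by $z$, and put $t=y+2z$. The expected marginal operating profit of the larger firm is $\mu(t)=\mathbb E(\omega-t)^+$. That of the smaller firm is $\mu(t)+\phi(y,t)$, where

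$$\phi(y,t)=\int_{3y}^t\frac{\omega-2y}2\,dF(\omega)+(1-F(t))\frac{t-3y}2\ \ge0 .$$

The two expressions agree when $y=z$. The derivative of the second in $y$, with $z$ fixed, is almost everywhere

$$-(1-F(3y))-(1-F(t))-\tfrac32yf(3y)+\tfrac12yf(t).$$

This is negative for $3y<7$ and zero for $3y>7$. Each firm's expected profit is therefore concave in its own capacity.

Choose $t^*\in(6,7)$ and $y^*\in(0,t^*/3)$ with $y^*\ne2$. Put $k_2=\mu(t^*)$ and $k_1=k_2+\phi(y^*,t^*)$. By concavity, $x^*=(y^*,(t^*-y^*)/2)$ is an equilibrium.

It is the only one. In any equilibrium the larger capacity is interior, so $\mu(t)$ equals that firm's capacity cost. If $x_1\ge x_2$, firm 2's marginal operating profit is at least $k_1>k_2$, which is impossible. So $x_1<x_2$ and $t=t^*$. Since $\phi(\cdot,t^*)$ is strictly decreasing, $x_1=y^*$.

The diagonal entries of $H$ are positive, and $\det H=-2(1-F(t^*))\,\partial_y\phi(y^*,t^*)>0$. Hence (A1), (A3) and (S) hold.

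If $y^*>2$, both firms switch and Theorem 5(a) applies. This includes instances with $k_1-k_2$ arbitrarily small. If $y^*<2$, only firm 2 switches, and (13) gives

$$\kappa=1-\frac{y^*}{2(8-t^*)},$$

which takes every value in $(0,1)$. For instance, the costs $k_1=23/16$ and $k_2=1/8$ give $x^*=(3/2,5/2)$. The probability that the sampled game has an equilibrium then converges to $1/2$. □

### 5.2 Power price functions

*Example 2* Let $N=2$ and $c_1=c_2=c_0>0$ in the power case. Fix $x_2^*>0$ such that $c_0(x_2^*)^{1/b}/(1-1/b)$ is interior to $\Omega$. Take $x_1^*>0$ small. Then firm 1 is at capacity in every scenario, firm 2 has one switching point, and (S) holds. Define $k_1,k_2>0$ by $g(x^*)=0$.

As $x_1^*\to0$, we have $w\to0$ by (11), and

$$H_{11}\to-2\,\mathbb E\big[\partial_Qp\ \partial Q/\partial x_1\big],\qquad H_{12}\to-\mathbb E\big[\partial_Qp\ \mathbf 1\{\omega>t^*\}\big]>0.$$

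By (12), $\partial Q/\partial x_1>0$ in both regimes, and $\tau^1<0<\tau^2$ for small $x_1^*$. The second row of $H$ is $\gamma(\tau^1,\tau^2)$. It follows that $H_{11}$, $H_{22}$ and $\det H$ are positive, so $H$ is a P-matrix.

Let $X$ be a small box centered at $x^*$. On $X$, each true cost is strictly convex in the firm's own capacity. Moreover, $g(x)=\bar H(x-x^*)$, where $\bar H$ is an average of Jacobians near $H$ and hence a P-matrix. Any equilibrium satisfies $(x_\nu-x_\nu^*)g^\nu(x)\le0$ for both firms, and the P-property forces $x=x^*$. Thus (A1) and (A3) hold, and Theorem 5 applies. □

*Remark 2* Example 2 satisfies all the assumptions that [7, Corollary 4] places on the model data. That corollary also assumes that an equilibrium exists for every sample size. By Theorem 5(a), this event has probability zero, even if finitely many sample sizes are discarded.

Theorem 3 supplies a replacement under (A1)–(A3). Suppose that $\varepsilon_\ell\to0$ and $\varepsilon_\ell(\ell/\log\ell)^2\to\infty$. Almost surely, points with gap at most $\varepsilon_\ell$ exist for all large $\ell$, and by localization they converge to $x^*$. □

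When there are several kink surfaces and (A5) holds, Theorem 4 keeps the probability of existence away from one. We have not shown that this probability converges in that case, or that it stays away from zero.
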